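# A Short Proof of the Transfer Regret Bound for Meta-learning with Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main result of Cella, Lazaric and Pontil (2020), a transfer regret bound for OFUL regularized towards an estimate of the mean task. We give a self-contained proof consisting of one elementary lemma and three short calculations. It covers both of their estimators and needs no time-uniform confidence set, stopping time or union bound. The result is false as printed, so we prove a corrected statement and show by examples that the corrections are necessary. We also recover the printed regret inequality in two ways: by retuning the regularization in the range that the original argument covers, and, for every variance, by changing only the arm selection rule.

## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a feature vector and receives a noisy linear reward. When many similar problems are solved in turn, the earlier ones can shorten the exploration of the next. Cella, Lazaric and Pontil (2020), henceforth CLP, achieve this with BIAS-OFUL, which shrinks its ridge estimate towards a bias learned from past tasks. Their main result (Theorems 2 and 3, one for each bias estimator) has two parts. It bounds the regret on a new task in terms of the task variance and the error of the bias, and it then bounds that error.

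**Previous Work.** Biased regularization for learning-to-learn (LTL) was studied by Denevi et al. (2018). CLP combine it with the analysis of OFUL by Abbasi-Yadkori et al. (2011). They import a time-uniform self-normalized inequality, build a confidence set, bound the regret with high probability, and convert to an expectation. Their pooled estimator then requires an auxiliary matrix-weighted mean and two further lemmas. The approach has been extended by Moradipari et al. (2022a), Müller and Pacchiano (2022) and Bilaj et al. (2024). Ben Yahmed et al. (2026) analyze LinUCB without optimism, but need a curved action set. We know of no shorter proof in CLP's setting.

Our tools are classical. Lemma 1 combines the fixed-time method of mixtures (de la Peña et al., 2004) with the usual determinant bound, both as used by Abbasi-Yadkori et al. Bounding failures of optimism in expectation is familiar from Russo and Van Roy (2014). Averaging variables of mean at most one, in place of a union bound, is standard for e-values (Vovk and Wang, 2021).

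**Contributions.** We make three simplifications.

1. In Section 3 one inequality, valid on every sample path, replaces the passage through confidence sets and high-probability regret. It also allows any $\lambda>0$ and a bias that changes during the task. CLP's algorithm has such a bias, although their proof holds it fixed.
2. In Section 4 Jensen's inequality handles all tasks at once, with a failure probability independent of their number.
3. In Section 5 we center the normal equations at the ordinary mean of the tasks. This removes the auxiliary mean, both lemmas and a factor of 2.

These sections and Lemma 1 form the whole proof. Our statement restores a logarithmic factor in the regret, and factors $\lambda$ and $d$ in the pooled error. Section 6, on which the proof does not depend, shows that none of them can be dropped.

## 2 Learning Foundations

### 2.1 Linear Stochastic Bandits

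A task is a vector $w\in\mathbb R^d$ with $\|w\|\le S$, played for $T\ge2$ rounds. In round $t$ the learner chooses $x_t$ from a compact set $\mathcal D_t$ and observes $y_t=x_t^\top w+\eta_t$. All arms satisfy $\|x\|\le L$ and $|x^\top w|\le1$. Given the task vectors, the past and $x_t$, the noise satisfies $\mathbb E\,e^{a\eta_t}\le e^{a^2R^2/2}$ for all real $a$. The regret of the round is $r_t=(x_t^*-x_t)^\top w\le2$, where $x_t^*$ is a best arm.

Fix $\lambda>0$ and write $\|x\|_B^2=x^\top Bx$. For a fixed block of $n$ consecutive rounds, possibly spanning several tasks, put
$$V=\sum_s x_sx_s^\top,\qquad A=\lambda I+V,\qquad \xi=\sum_s\eta_sx_s,$$
$$z=\|\xi\|_{A^{-1}}/R,\qquad \Gamma=\log\det(A/\lambda),\qquad M=e^{(z^2-\Gamma)/2}.$$

**Lemma 1.** However the arms are chosen, $\mathbb E M\le1$ and $\Gamma\le G_n:=d\log\big(1+\frac{nL^2}{\lambda d}\big)$.

*Proof.* For fixed $\theta\in\mathbb R^d$, conditioning on one round at a time gives $\mathbb E\exp(\theta^\top\xi/R-\|\theta\|_V^2/2)\le1$. Multiply by $e^{-\lambda\|\theta\|^2/2}$ and integrate over $\theta$. By Tonelli's theorem and completing the square,
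$$\mathbb E\big[(2\pi)^{d/2}(\det A)^{-1/2}e^{z^2/2}\big]\le(2\pi/\lambda)^{d/2},$$
which is the first claim. The second is the AM–GM inequality for the eigenvalues of $A$, whose sum is at most $\lambda d+nL^2$. ∎

Write $G=G_T$. A subscript $t$ refers to the first $t$ rounds of the current task. With $u_t=\|x_t\|^2_{A_{t-1}^{-1}}$ we have $\det A_t=(1+u_t)\det A_{t-1}$. This identity and Bernoulli's inequality give, respectively,
$$\sum_{t=1}^T\log(1+u_t)\le G,\qquad \log(1+L^2/\lambda)\le G.\tag{1}$$

### 2.2 LTL and the Transfer Regret

Tasks $w_1,\dots,w_{N+1}$, with $N\ge1$, are drawn independently from a distribution $\rho$ with mean $\bar w$ and variance $\mathrm{Var}=\mathbb E\|w-\bar w\|^2$. The transfer regret is $\mathcal R(T,\rho)=\mathbb E\sum_t r_t$ on the task $w=w_{N+1}$. Let $h_t$ be the bias after $t$ rounds of this task, and let $\epsilon_{N,t}=\|h_t-\bar w\|^2$ be its error.

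The regret inequality printed in CLP's Theorems 2 and 3 is
$$\mathcal R(T,\rho)\le C\,d\sqrt{T\log\big(1+T^2Lv/d\big)},\tag{P}$$
where $v$ is $\mathrm{Var}$ plus the error of the bias. That error is random and varies with $t$, so we use its mean over the biases actually played. Throughout, $v$ is any positive number with
$$v\ \ge\ \mathrm{Var}+\frac1T\sum_{t=0}^{T-1}\mathbb E\,\epsilon_{N,t},\qquad\text{so that}\qquad\frac1T\sum_{t=0}^{T-1}\mathbb E\|h_t-w\|^2\le2v.\tag{2}$$
CLP's case is equality on the left. As in their paper, a tuning of $\lambda$ in terms of $v$ presumes that $v$ is known and is valid for the resulting run.

Our regret bounds also hold with all expectations conditioned on the first $N$ tasks. For a bias frozen at the start of the task, one may then take $v=\mathrm{Var}+\epsilon_{N,0}$.

## 3 Biased Regularized OFUL

The biased ridge estimate $\hat w_t$ minimizes $\sum_{s\le t}(x_s^\top\theta-y_s)^2+\lambda\|\theta-h_t\|^2$ over $\theta$. Its normal equations, together with $A_t\succeq\lambda I$, give
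$$A_t(\hat w_t-w)=\lambda(h_t-w)+\xi_t,\qquad \|\hat w_t-w\|_{A_t}\le\sqrt\lambda\,\|h_t-w\|+Rz_t.\tag{3}$$
BIAS-OFUL plays
$$x_t\in\arg\max_{x\in\mathcal D_t}\ x^\top\hat w_{t-1}+\beta_{t-1}\|x\|_{A_{t-1}^{-1}},\tag{4}$$
where $\beta_t=\sqrt\lambda\,\|h_t-w\|+Rb_t$ and $b_t=\sqrt{\Gamma_t+2\log T}$. This is exactly CLP's radius at their confidence level $1/T$, including their oracle for $\|h_t-w\|$.

### 3.1 Transfer Regret Analysis with Arbitrary Bias

**Theorem 1** (Transfer Regret Bound). For every $\lambda>0$ and every rule computing the biases from past data, BIAS-OFUL satisfies
$$\mathcal R(T,\rho)\le2\sqrt{TG}\,\Big(2+R+\sqrt{2\lambda v}+R\sqrt{G+2\log T}\Big).$$

*Proof.* Fix a round $t$ and omit the subscript $t-1$. Put $g=\max\{z-b,0\}$ and $\kappa=RL/\sqrt\lambda$. By (3) and Cauchy–Schwarz, every arm satisfies
$$|x^\top(\hat w-w)|\le\beta\|x\|_{A^{-1}}+\kappa g.$$
Applying this to $x_t^*$ and $x_t$, and using (4), gives $r_t\le2\beta\sqrt{u_t}+2\kappa g$. Moreover, if $g>0$ then
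$$\max\{1,g\}\le e^{g^2/2}\le e^{(z^2-b^2)/2}=M/T.$$
Since also $r_t\le2$, on every sample path
$$\frac{r_t}2\le\min\{1,\beta\sqrt{u_t}\}+\min\{1,\kappa\}\,\frac MT.\tag{5}$$

A minimum is at most a weighted average, so for $s,u\ge0$,
$$\min\{1,s^2u\}\le\frac{u+s^2u}{1+u}\le(1+s)^2\log(1+u).$$
Apply this to both minima in (5), sum over $t$ and take expectations. Cauchy–Schwarz, (1) and $\mathbb EM\le1$ yield
$$\frac{\mathcal R(T,\rho)}2\le\Big(G\sum_{t=0}^{T-1}\mathbb E(1+\beta_t)^2\Big)^{1/2}+(1+R)\sqrt G.$$
By Minkowski's inequality and (2), the sum is at most $T\big(1+\sqrt{2\lambda v}+R\sqrt{G+2\log T}\big)^2$. ∎

### 3.2 Choice of the Regularization

**Corollary 1.**

(i) With CLP's choice $\lambda=1/(Tv)$, there is an absolute constant $c$ such that
$$\mathcal R(T,\rho)\le c(1+R)\,d\sqrt{T\ell\Big(\ell+\frac{\log T}d\Big)},\qquad \ell=\log\Big(1+\frac{T^2L^2v}d\Big).$$

(ii) If $Tv\le d$ and $\lambda=1/v$, then (P) holds with $C$ depending only on $R$ and $L$.

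*Proof.* For (i), substitute $G=d\ell$ and $\lambda v=1/T$. For (ii), let $a=Tv/d\le1$. Then $G\le dL^2a$, so Theorem 1 gives $\mathcal R(T,\rho)\le C'(R,L)\,d\sqrt{Ta\log T}$. By concavity, $\log(1+TLa)\ge a\min\{1,L\}\log T$. ∎

Part (i) is the bound of CLP's Corollary 2, now for a learned bias and with $\log T$ improved to $(\log T)/d$. It vanishes as $v\to0$. Its second logarithmic factor is the one lost between that corollary and their Theorems 2 and 3. Writing $L$ for $L^2$ affects only the constant, since $\log(1+L^2s)\le\max\{1,L\}\log(1+Ls)$.

CLP's argument requires both $\lambda\ge1$ and $\lambda=1/(Tv)$, hence $Tv\le1$. Part (ii) gives the printed inequality throughout that range.

## 4 The High Variance Solution

It remains to bound $\epsilon_{N,t}$. Fix $t\in\{0,\dots,T\}$ and let $n=NT+t$. Give the tasks weights $p_j=T/n$ for $j\le N$ and $p_{N+1}=t/n$, and put
$$\bar h=\sum_jp_jw_j,\qquad H=\|\bar h-\bar w\|.$$
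Thus $H$ is CLP's sampling error $H_\rho(N+1,\bar w)$, and $\sqrt{\epsilon_{N,t}}\le H+\|h_t-\bar h\|$. A subscript $(j)$ refers to the rounds of task $j$ seen so far.

The first estimator is $h_t=\sum_jp_j\hat w_{(j)}$, where $\hat w_{(j)}$ is the ridge estimate with zero bias. Let $\mu_j=\lambda_{\min}(A_{(j)})$.

**Theorem 2** (Averaged Bias). This bias enjoys the regret bounds of Section 3. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sqrt{\epsilon_{N,t}}\le H+\Big(\sum_j\frac{p_j}{\mu_j}\Big)^{1/2}\Big(\sqrt\lambda\,S+R\sqrt{G+2\log(1/\delta)}\Big).$$

*Proof.* Section 3 applies to any bias. By (3) with zero bias and Cauchy–Schwarz,
$$\|h_t-\bar h\|\le\sum_jp_j\frac{\sqrt\lambda S+Rz_{(j)}}{\sqrt{\mu_j}}\le\Big(\sum_j\frac{p_j}{\mu_j}\Big)^{1/2}\Big(\sqrt\lambda S+R\Big(\sum_jp_jz_{(j)}^2\Big)^{1/2}\Big).$$
Since $z^2=\Gamma+2\log M$, Jensen's inequality gives $\sum_jp_jz_{(j)}^2\le G+2\log\sum_jp_jM_{(j)}$. The last sum has mean at most one, so it exceeds $1/\delta$ with probability at most $\delta$. ∎

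Taking $t=T$ and $\delta=T^{-d/2}$ gives
$$\sqrt{\epsilon_{N,T}}\le H+\max_{j\le N+1}\frac{\sqrt\lambda S+R\sqrt{d\log\big(T(1+TL^2/\lambda)\big)}}{\sqrt{\mu_j}}.$$
This is the error bound of CLP's Theorem 2, with the range $j\le N+1$ that appears in its proof.

## 5 The High Bias Solution

In this section $V,A,\xi,z,M$ refer to all $n$ rounds together, and $\nu=\lambda_{\min}(V)$. The second estimator is the pooled ridge regression $h_t=A^{-1}\sum_sy_sx_s$.

**Theorem 3** (Pooled Bias). This bias enjoys the regret bounds of Section 3. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sqrt{\epsilon_{N,t}}\le H+\frac{\lambda S}{\lambda+\nu}+\sum_j\sigma_{\max}(V_{(j)}A^{-1})\,\|w_j-\bar h\|+R\sqrt{\frac{G_n+2\log(1/\delta)}{\lambda+\nu}}.$$

*Proof.* Again only the error needs proof. Subtracting $A\bar h$ from $Ah_t=\sum_jV_{(j)}w_j+\xi$ gives
$$h_t-\bar h=-\lambda A^{-1}\bar h+\sum_jA^{-1}V_{(j)}(w_j-\bar h)+A^{-1}\xi.$$
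Take norms, using $\|\bar h\|\le S$ and $\|A^{-1}\xi\|\le Rz/\sqrt{\lambda+\nu}$. By Lemma 1 and Markov's inequality, $z^2\le G_n+2\log(1/\delta)$ with probability at least $1-\delta$. ∎

For comparison, CLP assume that $V$ is invertible, and their Appendix D uses the misalignment terms $\widetilde H_j=\sigma_{\max}(V_{(j)}V^{-1})\|w_j-\bar h\|$. Their Theorem 3 prints
$$\sqrt{\epsilon_{N,T}}\le H+\frac S{\lambda+\nu}+2(N+1)\max_j\widetilde H_j+R\sqrt{\frac{2\log\big(T(1+NTL^2/(\lambda d))\big)}{\lambda+\nu}}.\tag{Q}$$
Since $\sigma_{\max}(VA^{-1})\le1$, our sum over $j$ is at most $(N+1)\max_j\widetilde H_j$, half of theirs. At $\delta=1/T$ the other differences, up to an absolute constant, are the factor $\lambda$ in front of $S$ and the factor $d$ in $G_n$.

## 6 The Printed Bounds

### 6.1 Necessity of the Corrections

**Proposition 1.** There are instances with $R=L=S=1$ and the following properties.

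(a) For all large $T$ and each $\lambda\ge1$, there is one with $d=2$ and $\mathrm{Var}+\epsilon_{N,t}\le1$ for all $t$, on which BIAS-OFUL with either bias has regret at least $c\sqrt T\log T$. Here $c>0$ is absolute. The right side of (P) is $O(\sqrt{T\log T})$.

(b) For all large $T$, there is one with $d=1$, equality on the left of (2) and $\lambda=1/(Tv)\ge1$, on which BIAS-OFUL with the pooled bias has regret at least $\sqrt{T\log T}-3$. The right side of (P) is $C\sqrt{T\log2}$.

(c) If only one of the factors $\lambda$ and $d$ is restored in (Q), the inequality fails with probability tending to one along a sequence of instances.

The proof is in Appendix A. In particular, the order $\sqrt T\log T$ of Theorem 1 cannot be improved for this algorithm.

### 6.2 Recovering the Printed Rate

The extra logarithm comes from rule (4). Keep the estimates $\hat w_t$, but draw $x_t$ from a distribution $\pi$ on $\mathcal D_t$ that maximizes
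$$\gamma\,\mathbb E_\pi[x^\top\hat w_{t-1}]+\log\det\mathbb E_\pi[xx^\top],\tag{6}$$
with the determinant taken on the span of $\mathcal D_t$. This is an uncentered form of the log-determinant rule of Foster et al. (2020), which extends SquareCB (Foster and Rakhlin, 2020). Moradipari et al. (2022b) also combine SquareCB with ridge estimates, for model selection.

**Theorem 4.** Assume, as CLP do, that $\|h_t\|\le S$. Set
$$\lambda=\max\{1,1/(Tv)\},\qquad K=2(1+L^2)(R^2+4S^2+2)G,\qquad\gamma=2\sqrt{dT/K}.$$
Then rule (6) satisfies (P) for every $v$ as in (2), with $C$ depending only on $R$, $L$ and $S$.

The proof, in Appendix B, uses only two moments of the noise, and the rule needs no distance oracle. The error bounds of Theorems 2 and 3 still apply, since they hold however the arms are chosen. Projecting the bias onto the ball of radius $S$ enforces the assumption without increasing $\epsilon_{N,t}$.

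## 7 Conclusions and Future Work

The corrected guarantees for both of CLP's estimators follow from the normal equations, a determinant identity and the fixed-time inequality $\mathbb EM\le1$. The printed regret rate fails in general for BIAS-OFUL, but the same estimators attain it under a different selection rule. The tuned bounds still presume knowledge of $v$. Learning it across tasks with an equally short analysis is a natural next step.

# Supplemental Material

## A Proof of Proposition 1

In every example $\rho$ is a point mass, so $\mathrm{Var}=H=\widetilde H_j=0$. The noise is zero unless stated otherwise, and the bias is zero before any data arrive. The *index* of an arm is the quantity maximized in (4).

**(a)** We use geometrically growing arms, a device from Li et al. (2019). Let $N=1$, $w=e_1$ and
$$m=\lceil\log T\rceil,\qquad u=\frac{\log(1+T/\lambda)}{2T},\qquad a=\frac{\sqrt{u(\lambda+m)}}5,\qquad s_k^2=\lambda u(1+u)^{k-1}.$$
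In each task, the first $m$ rounds offer only $e_1$, and round $m+k$ offers $\{ae_1,s_ke_2\}$. We have $a\le1$ for large $T$, uniformly in $\lambda\ge1$. Also $s_k^2\le\lambda ue^{uT}\le\frac\lambda T(e^{2uT}-1)=1$.

We show by induction over the rounds of both tasks that $s_ke_2$ is always chosen. If this has held so far, then before round $m+k$:

- $A=\mathrm{diag}\big(\lambda+m,\ \lambda(1+u)^{k-1}\big)$;
- for either estimator, $h$ and $\hat w$ lie on the segment from $0$ to $e_1$;
- $\|h-w\|\ge\lambda/(\lambda+2m)$.

Hence
$$\beta\ge\frac{\lambda^{3/2}}{\lambda+2m}+\sqrt m\ge\frac{\sqrt{\lambda+m}}3,$$
as one checks separately for $\lambda\ge m$ and $\lambda<m$. The index of $s_ke_2$ is $\beta\sqrt u$. That of $ae_1$ is at most $a+a\beta/\sqrt{\lambda+m}\le\frac45\beta\sqrt u$. This completes the induction.

The regret is therefore $(T-m)a$. Since $s\mapsto s\log(1+T/s)$ is increasing,
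$$50Ta^2=(\lambda+m)\log(1+T/\lambda)\ge m\log(1+T/m),$$
and the claim follows.

**(b)** Let $\lambda=T$, $N=\lfloor\sqrt{T\log T}\rfloor-3$ and
$$\tau^2=\frac1T\sum_{t=0}^{T-1}\Big(\frac T{T+NT+t}\Big)^2,\qquad\Delta=\frac1{\tau T}.$$
Then $N+1\le T\Delta\le N+2<\sqrt{T\log T}$. Take $w=-\Delta$ and offer the arms $\{0,1\}$ in every round.

By (3) and $A\le2T$, the index of arm $1$ is at least $-\Delta+\sqrt{(\log T)/T}>0$. So arm $1$ is always played, and the regret is $T\Delta\ge\sqrt{T\log T}-3$. The pooled bias satisfies $h_t-w=\Delta T/(T+NT+t)$. Thus $v=\tau^2\Delta^2=T^{-2}$, and indeed $\lambda=1/(Tv)$.

**(c)** For the factor $\lambda$, take $d=N=w=1$ and $\lambda=2T$, with the single arm $1$. Then $\nu=2T$ and $\sqrt{\epsilon_{N,T}}=1/2$, while the right side of (Q) is $O(\sqrt{(\log T)/T})$.

For the factor $d$, take $N=\lambda=1$, $w=0$, $T=d^2$ and standard Gaussian noise. In each task, offer each basis vector as the only arm $d$ times. Then $\nu=2d$ and $h_T=\xi/(1+2d)$ with $\xi\sim\mathcal N(0,2dI)$. So $\epsilon_{N,T}\to1/2$ in probability as $d\to\infty$, while the right side of (Q) is $O(\sqrt{(\log d)/d})$. ∎

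## B Proof of Theorem 4

**One round.** This step follows Foster et al. (2020). Work on the span of $\mathcal D_t$, which we may assume is nonzero. By compactness (6) has a maximizer $\pi$, and $B=\mathbb E_\pi[xx^\top]$ is invertible on that span. Put $\bar x=\mathbb E_\pi x$. Moving mass towards $x_t^*$ cannot increase (6), so
$$\gamma(x_t^*-\bar x)^\top\hat w_{t-1}+\|x_t^*\|_{B^{-1}}^2\le d.$$
Let $q_t=\mathbb E_\pi\big(x^\top(w-\hat w_{t-1})\big)^2$. By Cauchy–Schwarz and AM–GM,
$$(x_t^*-\bar x)^\top(w-\hat w_{t-1})\le\big(\|x_t^*\|_{B^{-1}}+1\big)\sqrt{q_t}\le\frac{\|x_t^*\|_{B^{-1}}^2+1}\gamma+\frac{\gamma q_t}2.$$
Together these give
$$\mathbb E r_t\le\frac{2d}\gamma+\frac\gamma2\,\mathbb Eq_t.\tag{7}$$

**Prediction error.** By (3), $x_t^\top(\hat w_{t-1}-w)=\phi_t+\psi_t$, where
$$\phi_t=x_t^\top A_{t-1}^{-1}\xi_{t-1},\qquad\psi_t^2\le\lambda u_t\|h_{t-1}-w\|^2.$$
Since $\lambda\ge1$, we have $u_t\le L^2/\lambda\le L^2$. We use $u/(1+u)\le\log(1+u)$ and (1) throughout.

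As in Lai and Wei (1982), the Sherman–Morrison formula gives
$$R^2(z_t^2-z_{t-1}^2)=\frac{2\eta_t\phi_t+\eta_t^2u_t-\phi_t^2}{1+u_t}.$$
The noise has conditional mean zero and conditional variance at most $R^2$. Sum over $t$, take expectations and use $z_T^2\ge0=z_0^2$. This yields $\mathbb E\sum_t\phi_t^2/(1+u_t)\le R^2G$, so $\mathbb E\sum_t\phi_t^2\le(1+L^2)R^2G$.

For $\psi_t$ there are two cases.

- If $\lambda=1$, then $\sum_t\psi_t^2\le4S^2\sum_tu_t\le4S^2(1+L^2)G$.
- If $\lambda=1/(Tv)$, then (2) gives $\mathbb E\sum_t\psi_t^2\le2L^2Tv=2L^2/\lambda\le2(1+L^2)G$.

In both cases $\sum_t\mathbb Eq_t=\mathbb E\sum_t(\phi_t+\psi_t)^2\le K$, so (7) gives $\mathcal R(T,\rho)\le2\sqrt{dTK}$. Finally, $\lambda\ge1/(Tv)$ implies $G\le\max\{1,L\}\,d\log(1+T^2Lv/d)$, which proves (P). ∎
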